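# How Far Into the Future Must One Borrow? The Optimal Delay for Double Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The borrowing-from-the-future (BFF) method of Zhu and Ying imitates a second next-state sample by reusing the next increment of the trajectory. For a diffusion with time step $\epsilon$, its bias is of order $\epsilon^2$. This is the order of the Bellman objective itself when rewards and discounting are measured per unit time. We ask whether borrowing at a stopping time can remove the bias, and how long one must wait. In every dimension $d$, the critical mean delay is $N_\epsilon=(\epsilon\log(1/\epsilon))^{-1/2}$ steps. All rules with delay $o(N_\epsilon)$ have the same leading bias as BFF, and can be unstable. A model-free rule whose delay is a constant multiple of $N_\epsilon$ reduces the bias to $\delta\epsilon^2$, for any fixed $\delta>0$. The best multiple has order $1$ for $d=1$ and order $\delta^{-(d-2)/2}$ for $d\ge3$, up to a logarithmic factor when $d=3$. For $d=2$ we prove that it diverges as $\delta\to0$.

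## 1 Introduction

Reinforcement learning is often applied to physical systems that are observed at short time intervals and cannot be reset. A learner then sees one transition from each visited state, although some of the most natural training objectives call for two.

**Background.** Bellman residual minimization (Baird, 1995) evaluates a policy by minimizing the square of a conditional expectation. An unbiased stochastic gradient needs two independent successors of the same state $s_m$. Zhu and Ying (2020) proposed $s_m+(s_{m+2}-s_{m+1})$ as the second successor. For a diffusion with time step $\epsilon$, they bounded the resulting change in the objective by $O(\epsilon^2)$.

With a fixed discount factor, this error is small. If the physical problem is fixed and $\epsilon$ is refined, however, the discount factor is $1-O(\epsilon)$ and the objective is itself $O(\epsilon^2)$. One then needs a bias of $o(\epsilon^2)$.

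**Related work.** Zhu, Izzo and Ying (2020) extend BFF to control and allow weighted averages over several future increments. Jia and Zhou (2022) show that, in continuous time, using one successor twice minimizes a quadratic variation rather than the Bellman residual.

Primal-dual and compositional methods (Sutton et al., 2009; Wang et al., 2017; Dai et al., 2018) avoid the second sample by learning an auxiliary quantity. Qian and Zhang (2023) use a delayed sample, but for an objective whose two samples need not share a state. Duan et al. (2021) prove single-sample lower bounds for batch data. We know of no earlier bound on the delay that borrowing requires.

**Contributions.** We let the learner choose the borrowed increment by a stopping rule. We determine the critical mean delay, construct a model-free rule that attains it, and find the optimal dependence on the accuracy for $d=1$ and $d\ge4$. The rule coincides with BFF with probability tending to one and uses no importance weights.

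**Organization.** Section 2 formulates the question and summarizes the answer. Section 3 defines the rule, and Section 4 states the bounds. Section 5 works out an example. The proofs are in the appendices.

## 2 Models and key ideas

The state space is the torus $(\mathbb R/2\pi\mathbb Z)^d$. We record the trajectory in $\mathbb R^d$ and regard functions on the torus as periodic. Under the fixed policy,

$$
s_{m+1}=s_m+\Delta s_m,\qquad \Delta s_m=\alpha(s_m)\epsilon+\sigma(s_m)\sqrt\epsilon\,Z_m,\tag{2.1}
$$

with independent standard Gaussian vectors $Z_m$. The law depends on $\sigma$ only through $a=\sigma\sigma^\top$, so we take $\sigma=a^{1/2}$.

Write $\|\phi\|_k=\max_{j\le k}\|\nabla^j\phi\|_{L^\infty}$, and fix $K\ge2$. A *model* is a periodic pair $(\alpha,a)$ such that $K^{-1}I\preceq a\preceq KI$ and every entry of $\alpha$ and $a$ has $\|\cdot\|_2\le K$.

Constants $c,C$, and those in $O(\cdot)$, depend only on $d$ and $K$ unless a subscript indicates otherwise. The symbol $o(1)$ refers to $\epsilon\to0$ with the accuracy $\delta$ fixed. We assume $\epsilon\le1/e$.

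The reward per step is $\epsilon r(s)$ and the discount factor is $\gamma=e^{-\beta\epsilon}$. The residual and the objective are

$$
f(s,s';\theta)=\epsilon r(s)+\gamma V(s';\theta)-V(s;\theta),\qquad
J(\theta)=\tfrac12\mathbb E\big(\mathbb E[f(s_0,s_1;\theta)\mid s_0]\big)^2.
$$

For smooth $V$, both $J$ and $\nabla J$ are $O(\epsilon^2)$.

### 2.1 Main ideas and results

Let $\mathcal F_m$ be generated by $s_0,\dots,s_m$ and independent auxiliary randomness. A *borrowing rule* is an $(\mathcal F_m)$-stopping time $\tau\ge1$ whose definition does not involve the model. Its second sample is

$$
s_0+\Delta s_\tau .
$$

Thus the rule commits to an increment before seeing it, and that increment is a fresh transition from $s_\tau$. BFF is the rule $\tau=1$.

Given $s_0=x$, let $s_1'$ be a true independent successor of $x$. For a number $\lambda$ and periodic functions $V,W$, set

$$
b_\tau=\epsilon^{-2}\,\mathbb E_x\Big[\big(\epsilon\lambda+V(s_1)-V(x)\big)\big(W(x+\Delta s_\tau)-W(s_1')\big)\Big].\tag{2.2}
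$$

Each component of $f(s_0,s_1)\nabla_\theta f(s_0,s_0+\Delta s_\tau)$ has conditional bias $\epsilon^2b_\tau$, with bounded $\lambda$ and with $\gamma V,\gamma\partial_\theta V$ as the two functions. The gradient of the borrowed loss averages two expressions of this form. Define

$$
\operatorname{bias}(\tau)=\sup|b_\tau|,\qquad \operatorname{delay}(\tau)=\sup\mathbb E_x\tau .
$$

The suprema run over all models, all $x$, and $|\lambda|,\|V\|_2,\|W\|_4\le1$. We study

$$
N^*(\epsilon,\delta)=\inf\{\operatorname{delay}(\tau):\operatorname{bias}(\tau)\le\delta\}.
$$

Delay also measures storage. If the rule is started at every step of a stationary trajectory, the mean number of transitions waiting for a partner is $\mathbb E\tau$.

Our main result (Theorems 3 and 6) is that, for every sufficiently small $\delta$,

$$
c\,\Gamma(\sqrt\delta)\le\liminf_{\epsilon\to0}\frac{N^*(\epsilon,\delta)}{N_\epsilon}\le\limsup_{\epsilon\to0}\frac{N^*(\epsilon,\delta)}{N_\epsilon}\le C\,H(\delta),
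\qquad N_\epsilon=\frac1{\sqrt{\epsilon\log(1/\epsilon)}}.\tag{2.3}
$$

The functions $\Gamma$ and $H$ are as follows.

| dimension | $\Gamma(\rho)$ | order of $\Gamma(\sqrt\delta)$ | $H(\delta)$ |
|---|---|---|---|
| $1$ | $1$ | $1$ | $1$ |
| $2$ | $\log(2+1/\rho)$ | $\log(1/\delta)$ | $\delta^{-1/2}\log(1/\delta)$ |
| $3$ | $\rho^{-1}$ | $\delta^{-1/2}$ | $\delta^{-1/2}\log^{3/2}(1/\delta)$ |
| $d\ge4$ | $\rho^{2-d}$ | $\delta^{-(d-2)/2}$ | $\delta^{-(d-2)/2}$ |

In particular, for $d\ge2$, a delay budget $n(\epsilon)$ permits vanishing bias **if and only if** $n(\epsilon)/N_\epsilon\to\infty$. For $d=1$, a budget $CN_\epsilon$ suffices. The sufficiency statements follow by letting $\delta$ decrease slowly with $\epsilon$.

The bias comes from the correlation between the first step and the place where the increment is borrowed. We measure it by

$$
D_\tau\phi=\epsilon^{-1}\mathbb E_x\big[\Delta s_0\,(\phi(s_\tau)-\phi(x))\big].\tag{2.4}
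$$

For BFF, this tends to $a(x)\nabla\phi(x)$.

The key idea is to cancel this correlation by *rare long loans*. Suppose that, on an event of probability $p$, the first step has size $R\sqrt\epsilon$ and the rule waits about $1/\epsilon$ steps. This is long enough to choose where $s_\tau$ lies, so the event can contribute about $pR/\sqrt\epsilon$ to (2.4). Hence $p\approx\sqrt\epsilon/R$ is enough, and the mean delay is about $1/(R\sqrt\epsilon)$. Gaussian tails allow $R$ of order $\sqrt{\log(1/\epsilon)}$.

### 2.2 Discussion on related work

Both BFF papers treat consecutive increments as conditionally independent. The vectors $Z_0$ and $Z_1$ are independent, but the law of $\Delta s_1$ depends on $\Delta s_0$ through $s_1$. The resulting covariance is $O(\epsilon^2)$, so it does not change the order of the objective error obtained by Zhu and Ying. It is the leading term studied here.

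Two obvious remedies are slower than (2.3). Waiting for the chain to mix takes order $\epsilon^{-1}$ steps. Waiting for a return to the same cell of a grid of mesh $\sqrt\epsilon$ takes order $\epsilon^{-d/2}$ steps on average, by Kac's formula.

Lovász and Winkler (1995, 1998) study stopping rules that sample the equilibrium of an unknown chain, and rules that make a known chain forget its starting point. Our rule has to forget only one small step, approximately, while usually stopping near its start.

The construction uses the Gaussian derivative weight familiar from Bismut (1984). Its telescoping sums follow randomized multilevel and multi-index Monte Carlo (Rhee and Glynn, 2015; Haji-Ali et al., 2016). The lower bound uses the classical fact that Gaussian walks with different constant drifts have the same bridges.

## 3 Algorithms

### 3.1 Plans for a continuous path

A *plan* $q$ is applied to a continuous path $X$ with $X_0=x$. It consists of:

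- deterministic times $t\le t'$;
- a weight $w\in\mathbb R^d$ computed from $X_{[0,t]}$, with a deterministic bound $M\ge|w|$;
- a randomized stopping time $\zeta\ge t'$.

When $dX=\alpha(X)\,dt+\sigma(X)\,dB$, its effect and cost are

$$
F_q\phi=\mathbb E_x\big[w\,(\phi(X_{t'})-\phi(X_\zeta))\big],\qquad \operatorname{cost}(q)=Mt+\mathbb E_x[|w|\zeta].
$$

We need a list of plans whose effects sum to approximately $a(x)\nabla\phi(x)$ in every model.

Fix a smooth radial function $0\le\chi\le1$ that equals $1$ for $|y|\le1/2$ and $0$ for $|y|\ge1$. For $\rho\le1/4$, let $k_\rho$ be the periodic extension of

$$
k_\rho(y)=\frac{\kappa}{\rho^d\,\Gamma(\rho)}\,\chi\Big(\frac{y-x}{\rho}\Big).
$$

Here $\kappa=\kappa(d,K)$ is a small constant. A *$\rho$-clock* rings when the integral of $k_\rho(X)$, taken from the clock's starting time, reaches an independent unit exponential variable. It can ring only within distance $\rho$ of $x$ on the torus.

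Set

$$
\ell=\lceil\tfrac12\log_2(1/\delta)\rceil,\qquad t_j=4^{-j},\qquad w_j=\frac{X_{t_j}-x}{t_j}\ \ (j\ge0),\qquad w_{-1}=0.
$$

For $d=1$, use a single plan with $t=t'=t_{2\ell}$ and $w=w_{2\ell}$. Its time $\zeta$ is the first visit to $x+2\pi\mathbb Z$ from time $t$ onward.

For $d\ge2$, put $T=4+C_1\log(1/\delta)$, with $C_1=C_1(d,K)$ large, and use these plans.

| type | range | $w$ | $t$ | $t'$ | $\zeta$ |
|---|---|---|---|---|---|
| A | $\ell<j\le2\ell$ | $w_j$ | $t_j$ | $t_j$ | $t_{j-1}$ |
| B | one plan | $w_\ell$ | $t_\ell$ | $t_\ell$ | $T$ |
| C | $0\le j\le\ell$ | $w_j-w_{j-1}$ | $t_{j-1}$ | $T$ | ring of a $\rho_j$-clock started at $T$ |

The radii are

$$
\rho_j=\delta\ \ (d=2),\qquad \rho_j=2^j\sqrt{\delta/\ell}\ \ (d=3),\qquad \rho_j=2^{3j/4}\sqrt\delta\ \ (d\ge4).
$$

They are at most $1/4$ when $\delta$ is small.

Finally, in every dimension, truncate each plan. Project $w$ onto the ball of radius $M=\delta^{-1/4}t^{-1/2}$, and replace $\zeta$ by $\min(\zeta,H(\delta)/\delta)$.

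### 3.2 The borrowing rule

Let $n=\lceil\epsilon^{-1/4}\rceil$ and $R=\sqrt{\log(1/\epsilon)/(2K)}$. Write $\varphi_A$ for the centered Gaussian density with covariance $A$, and $\omega_d$ for the volume of the unit ball.

**Algorithm 1 [Rare long loans].** Put $z=\Delta s_0/\sqrt\epsilon$.

1. If $z$ lies in none of the $2d$ unit balls centered at $\pm Re_i$, set $\tau=1$. Otherwise record the index $i$ and the sign $\pm$, and observe the trajectory up to $s_n$.
2. Let $\hat a$ be the Frobenius projection of $\frac1{(n-1)\epsilon}\sum_{m=1}^{n-1}\Delta s_m\Delta s_m^\top$ onto $\{A:K^{-1}I\preceq A\preceq KI\}$. Select plan $q$ with probability
$$
\frac{M_q\sqrt\epsilon}{R\,\omega_d\,\varphi_{\hat a}(z)}.\tag{3.1}
$$
With the remaining probability, set $\tau=n$.
3. Apply the selected plan to the piecewise linear path with $X_{m\epsilon}=s_{n+m}$. With probability $1-|w\cdot e_i|/M$, put $\vartheta=t$. Otherwise put $\vartheta=\zeta$ if $\pm w\cdot e_i>0$, and $\vartheta=t'$ if not. Set $\tau=n+\lceil\vartheta/\epsilon\rceil$.

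All randomizations are independent. The event $\{\vartheta\le m\epsilon\}$ uses the trajectory only up to $s_{n+m}$, so $\tau$ is a stopping time. With learning rate $\eta$, the parameter update is

$$
\theta\leftarrow\theta-\eta\,f(s_0,s_1;\theta)\,\nabla_\theta f(s_0,s_0+\Delta s_\tau;\theta).\tag{3.2}
$$

## 4 Error estimates

### 4.1 The bias of short delays

For $x$ and $W$ as in (2.2), define

$$
\phi_W(y)=\alpha(y)\cdot\nabla W(x)+\tfrac12a(y):\nabla^2W(x).
$$

In this subsection $|\lambda|,\|V\|_2,\|W\|_4\le1$, so that $\|\phi_W\|_2\le C$.

**Lemma 1.** *Every borrowing rule satisfies*

$$
|b_\tau-\nabla V(x)\cdot D_\tau\phi_W|\le C\sqrt{\epsilon\,\mathbb E_x\tau}.
$$

**Theorem 2.** *For every borrowing rule and every $\phi$ with $\|\phi\|_2\le1$,*

$$
|D_\tau\phi-a(x)\nabla\phi(x)|\le C\,\frac{\mathbb E_x\tau}{N_\epsilon}.
$$

*Consequently,*

$$
\big|b_\tau-\nabla V(x)\cdot a(x)\nabla\phi_W(x)\big|\le C\,\frac{\mathbb E_x\tau}{N_\epsilon}.
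$$

Two consequences are worth noting.

- All rules with delay $o(N_\epsilon)$ have the same limiting bias. This holds even for stopping times designed with knowledge of the model.
- By linearity, so does any average over fixed lags $m$ with coefficients $c_m$ satisfying $\sum c_m=1$ and $\sum m|c_m|=o(N_\epsilon)$. This covers the multi-step scheme of Zhu, Izzo and Ying with a fixed number of steps and fixed weights.

*Proof.* See Appendix A for both statements.

### 4.2 Lower bound on the delay

**Theorem 3.** *There are $c,\delta_0>0$ such that, for $0<\delta\le\delta_0$,*

$$
\liminf_{\epsilon\to0}N^*(\epsilon,\delta)/N_\epsilon\ge c\,\Gamma(\sqrt\delta).
$$

For $d\ge2$, the proof identifies something that every accurate rule must do. In some model, with probability at least $c\sqrt{\epsilon/\log(1/\epsilon)}$, it must let the trajectory wind around the torus and return within $O(\sqrt\delta)$ of its start. The factor $\Gamma(\sqrt\delta)$ is, up to constants, the inverse capacity of that target.

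*Proof.* See Appendix B.

### 4.3 Upper bound on the delay

Let $\mu$ be the invariant law of the diffusion on the torus. Test functions $\phi$ below are periodic.

**Lemma 4.** *Let $d\ge2$, and let $\zeta$ be the ringing time of a $\rho$-clock centered at $x$ and started at time $0$. If $\kappa$ is a sufficiently small constant, then $\sup_y\mathbb E_y\zeta\le C\Gamma(\rho)$. For $d\ge3$, moreover,*

$$
|\mathbb E_\mu\phi(X_\zeta)-\phi(x)|\le C\rho^2\|\phi\|_2 .
$$

*Proof.* See Appendix C.

**Lemma 5.** *For sufficiently small $\delta$, every model, every $x$, and $\|\phi\|_2\le1$, the plans of Section 3.1 satisfy*

$$
\Big|\sum_qF_q\phi-a(x)\nabla\phi(x)\Big|\le C\delta,\qquad \sum_q\operatorname{cost}(q)\le CH(\delta).
$$

*Proof.* See Appendix D.

**Theorem 6.** *Fix a sufficiently small $\delta$. Algorithm 1 is well defined for small $\epsilon$, and*

$$
\limsup_{\epsilon\to0}\operatorname{bias}(\tau)\le C\delta,\qquad
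\limsup_{\epsilon\to0}\operatorname{delay}(\tau)/N_\epsilon\le CH(\delta).
$$

Running the algorithm with $\delta/(2C)$ gives the upper bound in (2.3).

The correction does not increase the leading variance of a gradient sample. Indeed, $\mathbb P(\tau=1)\to1$, and $\Delta s_\tau$ is conditionally Gaussian. Hence $(\Delta s_0,\Delta s_\tau)/\sqrt\epsilon$ converges, with all moments, to the same independent pair as under exact double sampling.

*Proof.* See Appendix E.

## 5 An example

Take $d=1$, $a=1$, $\alpha(s)=-\sin s$ and $r=0$. Let $V(s;\theta)=\theta\psi(s)$ with $\psi=\sin$, so that $\theta=0$ is the exact solution. The generator is $L=\frac12\partial^2-\sin s\,\partial$, and $\mu\propto e^{2\cos s}ds$. The invariant law of (2.1) converges to $\mu$, since every weak limit annihilates $Lu$ for smooth $u$.

For any rule with delay $o(N_\epsilon)$, Theorem 2 shows that the stationary mean of the gradient in (3.2) is $\epsilon^2(Q_\beta+o(1))\theta$, where

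$$
Q_\beta=\mu\big((L\psi-\beta\psi)^2\big)+\mu(\alpha'\psi'^2).
$$

Integration by parts gives Bochner's identity

$$
\mu((L\psi)^2)=\tfrac14\mu(\psi''^2)-\tfrac12\mu(\alpha'\psi'^2).
$$

The bias therefore reverses the sign of the curvature term, and

$$
Q_0=\tfrac14\mu(\sin^2s)-\tfrac12\mu(\cos^3s)=-\tfrac14\mu(\cos s)-\tfrac18\mu(\cos3s)<0 .
$$

Here we used $\mu(\cos s)=2\mu(\sin^2s)$ and the positivity of the Fourier coefficients of $e^{2\cos s}$.

For small $\beta>0$ and small $\epsilon$, the mean update of every such rule moves $\theta$ away from the solution. Under Algorithm 1, the coefficient is instead $\mu((L\psi-\beta\psi)^2)+O(\delta)+o(1)$. This is positive when $\delta$ and then $\epsilon$ are small.

**Summary.** Borrowing can reproduce the Bellman gradient in the continuous-time limit, and $N_\epsilon$ is the critical delay in every dimension. The dependence on $\delta$ remains open for $d=2$, and a logarithmic gap remains for $d=3$. The lower bounds concern borrowing rules; they do not restrict methods that fit a model or a dual function. The guarantee for Algorithm 1 is asymptotic, and we make no claim about its performance at moderate $\epsilon$.

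## Appendix A. Proofs of Lemma 1 and Theorem 2

We may assume $\mathbb E_x\tau<\infty$. Taylor's formula gives $|\mathbb E[u(s_{m+1})-u(s_m)\mid\mathcal F_m]|\le C\epsilon\|u\|_2$. By optional stopping,

$$
\big|\mathbb E[u(s_\tau)-u(s_m)\mid\mathcal F_m]\big|\le C\epsilon\|u\|_2\,\mathbb E[\tau\mid\mathcal F_m],\qquad m=0,1.\tag{A.1}
$$

*Proof of Lemma 1.* An increment from $y$ has mean $\epsilon\alpha(y)$, second moment $\epsilon a(y)+O(\epsilon^2)$, and third and fourth moments $O(\epsilon^2)$. The strong Markov property and Taylor's formula give

$$
\mathbb E[W(x+\Delta s_\tau)-W(s_1')\mid\mathcal F_\tau]=\epsilon\big(\phi_W(s_\tau)-\phi_W(x)\big)+O(\epsilon^2).
$$

The first factor in (2.2) is $\mathcal F_\tau$-measurable. It is $O(\sqrt\epsilon)$ in $L^2$, and differs from $\nabla V(x)\cdot\Delta s_0$ by $O(\epsilon)$ in $L^2$. Thus

$$
|b_\tau-\nabla V(x)\cdot D_\tau\phi_W|\le C\sqrt\epsilon+C\|\phi_W(s_\tau)-\phi_W(x)\|_{L^2}.
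$$

Apply (A.1) with $m=0$ and $u=(\phi_W-\phi_W(x))^2$, and use $\tau\ge1$. ∎

*Proof of Theorem 2.* Taylor's formula gives $D_1\phi=a(x)\nabla\phi(x)+O(\sqrt\epsilon)$. The event $\Omega=\{|Z_0|\le3\sqrt{\log(1/\epsilon)}\}$ has $\mathbb P(\Omega^c)\le C\epsilon^4$. Therefore

$$
|\Delta s_0|\le C/N_\epsilon\ \text{ on }\Omega,\qquad \epsilon^{-1}\mathbb E[|\Delta s_0|;\Omega^c]\le C\epsilon^{3/2}.\tag{A.2}
$$

Now write

$$
D_\tau\phi-D_1\phi=\epsilon^{-1}\mathbb E\big[\Delta s_0\,\mathbb E[\phi(s_\tau)-\phi(s_1)\mid\mathcal F_1]\big].
$$

Use (A.1) on $\Omega$ and $|\phi|\le1$ on $\Omega^c$. The difference is at most $C\,\mathbb E_x\tau/N_\epsilon+C\epsilon^{3/2}$, which proves the first assertion. The second follows from Lemma 1, since $\sqrt{\epsilon\,\mathbb E_x\tau}\le\mathbb E_x\tau/N_\epsilon$. ∎

## Appendix B. Proof of Theorem 3

For $d=1$, take $a=1$, $\alpha=V=W=\sin$ and $x=0$. Theorem 2 gives $|b_\tau-1|\le C\,\mathbb E_0\tau/N_\epsilon$, which proves the claim for $\delta\le1/2$.

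Let $d\ge2$, $x=0$ and $\operatorname{bias}(\tau)\le\delta$. We may assume $\operatorname{delay}(\tau)\le\Gamma(\sqrt\delta)N_\epsilon$, so the error in Lemma 1 is $o(1)$.

**Step 1: two models.** Let $\psi_\pm$ be the periodic extensions of

$$
\psi_\pm(y)=c_0\rho^2\chi(y/\rho)e^{\mp y_1}.
$$

Choose $c_0$ so that $\|\psi_\pm\|_2\le1$ for all $\rho\le1/4$. Then choose $\rho$ by $c_0\rho^2=6\delta$. Consider the models

$$
\alpha^\pm=\pm e_1+\psi_+e_2,\qquad a=I+\psi_-e_2e_2^\top .
$$

They differ only in the constant drift of the first coordinate. Put $\xi=e_1\cdot\Delta s_0/\epsilon$, so that $\mathbb E^\pm\xi=\pm1$.

Apply Lemma 1 with $V=\sin y_1$. In the model $+$, take $W=\sin y_2$, so that $\phi_W=\psi_+$. In the model $-$, take $W=-\cos y_2$, so that $\phi_W=(1+\psi_-)/2$. This yields

$$
|\mathbb E^+[\xi\psi_+(s_\tau)]-6\delta|\le\delta+o(1),\qquad
|\mathbb E^-[\xi\psi_-(s_\tau)]+6\delta|\le2\delta+o(1).
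$$

For small $\epsilon$, it follows that

$$
\mathbb E^+[\xi\psi_+(s_\tau)]-\mathbb E^-[\xi\psi_-(s_\tau)]\ge6\delta.\tag{B.1}
$$

**Step 2: paths that do not wind cancel.** On $\mathcal F_m$, the likelihood ratio $d\mathbb P^+/d\mathbb P^-$ equals $e^{2e_1\cdot s_m}$, where $s_m$ is the position in $\mathbb R^d$. For $|y|<\rho$ we have $e^{2y_1}\psi_+(y)=\psi_-(y)$. Summing over the events $\{\tau=m\}$ shows that the contributions of $\{|s_\tau|<\rho\}$ to (B.1) cancel exactly.

Let $S$ be the union of the balls of radius $\rho$ centered at the nonzero points of $2\pi\mathbb Z^d$. Since $|\psi_\pm|\le12\delta$, (B.1) and (A.2) give

$$
\frac12\le\sum_\pm\mathbb E^\pm[|\xi|;s_\tau\in S]\le\frac{C}{\epsilon N_\epsilon}\sum_\pm\mathbb P^\pm(s_\tau\in S)+o(1).\tag{B.2}
$$

**Step 3: reaching $S$ takes time.** Put $g(r)=\int_r^2v^{1-d}e^{2v}\,dv$. Then $g(\rho)\ge c\Gamma(\rho)$, and for $y\ne0$,

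$$
(\tfrac12\Delta\pm\partial_1)\,g(|y|)=(1\pm y_1/|y|)\,g'(|y|)\le0 .
$$

Fix a smooth, concave, nondecreasing function $\Phi$ with $\Phi(v)=v$ for $v\le1/2$ and $\Phi$ constant for $v\ge1$. Set

$$
u(y)=\chi(y)\,\Phi\big(g(|y|)/g(\rho)\big).
$$

This function is smooth and nonnegative. Let $L^\pm$ be the two generators.

- On $|y|\le\rho$, the function $u$ is a constant at least $1/2$.
- On $\rho\le|y|\le1/2$, we have $L^\pm=\frac12\Delta\pm\partial_1$, and concavity gives $L^\pm u\le0$.
- On $|y|\ge1/2$, for small $\rho$, we have $u=\chi g/g(\rho)$. Hence $|L^\pm u|\le C/\Gamma(\rho)$.

Let $\tilde u=\sum_{j\in\mathbb Z^d\setminus\{0\}}u(\cdot-2\pi j)$. Its expected change in one step is $\epsilon L^\pm\tilde u+O_\rho(\epsilon^2)$, which is at most $C\epsilon/\Gamma(\rho)$ for small $\epsilon$. Since $\tilde u(0)=0$, optional stopping gives

$$
\mathbb P^\pm(s_\tau\in S)\le2\,\mathbb E^\pm\tilde u(s_\tau)\le C\epsilon\,\mathbb E^\pm\tau/\Gamma(\rho).
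$$

Substitution in (B.2) yields $\max_\pm\mathbb E^\pm\tau\ge c\Gamma(\rho)N_\epsilon$. Finally, $\rho$ is a constant multiple of $\sqrt\delta$. ∎

## Appendix C. Proof of Lemma 4

Let $p_t$ and $\pi$ be the transition and invariant densities on the torus. We use the following standard estimates, uniformly over models, with $|y-z|$ the torus distance:

$$
\begin{gathered}
p_t(y,z)\le Ct^{-d/2}e^{-|y-z|^2/(Ct)}\quad(t\le1),\qquad
|p_t(y,z)-\pi(z)|\le Ce^{-t/C}\quad(t\ge1),\\
c\le\pi\le C,\qquad|\nabla\pi|\le C.
\end{gathered}\tag{C.1}
$$

To obtain them, write the generator $L$ in divergence form with bounded drift. The two-sided Gaussian bounds of Aronson (1968) give the first estimate and $c\le p_1\le C$. Doeblin's argument gives the second estimate and the bounds on $\pi$. The gradient bound is the interior Hölder estimate for first derivatives (Gilbarg and Trudinger, 2001, Section 8.11). It applies because $L^*\pi=0$ is a divergence-form equation with Lipschitz coefficients.

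For bounded $g$, define $Gg(y)=\int_0^\infty(\mathbb E_yg(X_t)-\mu(g))\,dt$. Integrating (C.1) in time gives

$$
|Gg(y)|\le C\int\Gamma(|y-z|)\,|g(z)|\,dz.\tag{C.2}
$$

**Step 1: a resolvent bound.** Write $k=k_\rho$. By (C.2), we can fix $\kappa$ so small that $\|G(kv)\|_\infty\le\frac14\|v\|_\infty$ for all bounded $v$. Also $\mu(k)\ge c/\Gamma(\rho)$.

Let $v(y)=\mathbb E_y\int_0^\zeta g(X_t)\,dt$. This function is bounded, because the probability of ringing within time $2$ has a positive lower bound independent of $y$. By the Feynman–Kac formula,

$$
v(y)=\mathbb E_yv(X_t)+\int_0^t\mathbb E_y(g-kv)(X_r)\,dr.
$$

Integrating against $\mu$ gives $\mu(kv)=\mu(g)$. Letting $t\to\infty$ gives $v-\mu(v)=G(g-kv)$. Hence

$$
\|v-\mu(v)\|_\infty\le\|Gg\|_\infty+\tfrac14\|v\|_\infty,\qquad
|\mu(v)|\le\frac{|\mu(g)|}{\mu(k)}+\|v-\mu(v)\|_\infty .
$$

Combining these inequalities,

$$
\|v\|_\infty\le C\Gamma(\rho)|\mu(g)|+4\|Gg\|_\infty.\tag{C.3}
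$$

Taking $g=1$ proves the bound on $\mathbb E_y\zeta$.

**Step 2: the ringing position is nearly centered.** Let $d\ge3$ and $x=0$, and read positions in $[-\pi,\pi)^d$. Since $|X_\zeta|\le\rho$, Taylor's formula reduces the claim to $|\mathbb E_\mu[p\cdot X_\zeta]|\le C\rho^2$ for unit vectors $p$.

Let $G_0$ be the Green operator of $-\frac12a(0):\nabla^2$ on $\mathbb R^d$. For small $\kappa$, the equation

$$
U=G_0[\kappa\chi\,(p\cdot z-U)]
$$

has a bounded odd solution, by contraction. Interior regularity makes $U$ smooth. Its source is odd and supported in the unit ball, so it has zero integral. Consequently,

$$
|\nabla^jU(z)|\le C(1+|z|)^{1-d-j},\qquad j=0,1,2.
$$

Extend $h(y)=\chi(y)\rho U(y/\rho)$ periodically. Since $|a(y)-a(0)|\le C|y|$,

$$
-Lh=k\,(p\cdot y-h)+g,\qquad|g(y)|\le C(1+|y|/\rho)^{-d}.
$$

Scaling in (C.2) gives $\|Gg\|_\infty\le C\rho^2$, because $d\ge3$. Moreover, $\mu(g)=-\mu(k(p\cdot y-h))$. The last integrand is odd, is bounded by $C/\rho$, and is supported in $|y|\le\rho$. The invariant density is Lipschitz, so $|\mu(g)|\le C\rho^d$.

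For this $g$, (C.3) gives $\|v\|_\infty\le C\rho^2$. The Feynman–Kac formula gives $h(y)=\mathbb E_y[p\cdot X_\zeta]+v(y)$. Integrate against $\mu$ and use $\mu(|h|)\le C\rho^d$. ∎

## Appendix D. Proof of Lemma 5

Subtract a constant so that $\phi(x)=0$, and put $Y_t=X_t-x$. We first treat the plans before truncation.

**Step 1: short-time estimates.** For $t\le1$ and $p<\infty$, the Burkholder inequality gives

$$
\|Y_t\|_{L^p}\le C_p\sqrt t,\qquad\|Y_t-\sigma(x)B_t\|_{L^p}\le C_pt.\tag{D.1}
$$

Also $|\mathbb EY_t|\le Ct$. Taylor's formula therefore gives $|\mathbb Eu(X_t)-u(x)|\le Ct\|u\|_2$. Apply this to the entries of $\alpha$ and $a$, and use Itô's formula. For $s\le t\le1$,

$$
\mathbb EY_t=t\alpha(x)+O(t^2),\qquad\mathbb E[Y_sY_t^\top]=s\,a(x)+O(t^2).\tag{D.2}
$$

The drift terms in the second identity are controlled by $\mathbb E[Y_v\alpha(X_r)^\top]=O(t)$ for $v,r\le t$. It follows that, for $j\ge0$,

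$$
|\mathbb E(w_j-w_{j-1})|\le C4^{-j},\qquad
\mathbb E[w_j\phi(X_{t_j})]=a(x)\nabla\phi(x)+O(2^{-j}).\tag{D.3}
$$

We also claim that

$$
\mathbb E[(w_j-w_{j-1})\phi(X_{t_{j-1}})]=O(4^{-j}),\qquad j\ge1.\tag{D.4}
$$

Put $s=t_j$ and $t=4s$, and write $\phi(x+y)=\nabla\phi(x)\cdot y+h(y)$. The linear part contributes $O(t)$ by (D.2). The remainder satisfies

$$
|h(y)|\le|y|^2,\qquad|h(y)-h(y')|\le(|y|+|y'|)|y-y'|.
$$

By (D.1), replacing $Y$ with $\sigma(x)B$ changes $\mathbb E[(Y_s/s-Y_t/t)h(Y_t)]$ by $O(t)$. After this replacement the expectation vanishes, since $B_s/s-B_t/t$ is centered and independent of $B_t$. This proves (D.4).

**Step 2: dimension one.** Here $\phi(X_\zeta)=0$, so (D.3) gives the required effect.

The mean hitting time $m$ of $x+2\pi\mathbb Z$ solves $\frac12am''+\alpha m'=-1$ between consecutive points, with zero boundary values. Its derivative vanishes somewhere, so Gronwall's inequality gives $|m'|\le C$. Thus $m(y)\le C|y-x|$, and

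$$
\mathbb E[|w|\zeta]\le t^{-1}\mathbb E\big[|Y_t|(t+C|Y_t|)\big]\le C.
$$

**Step 3: higher dimensions.** By (D.3) and (D.4), the effects of type A telescope to

$$
a(x)\nabla\phi(x)-\mathbb E[w_\ell\phi(X_{t_\ell})]+O(\delta).
$$

Using (C.1), choose $C_1$ so that, given the path up to time $4$, the law of $X_T$ on the torus is within $\delta^2$ of $\mu$ in total variation. The effect of type B is then

$$
\mathbb E[w_\ell\phi(X_{t_\ell})]-\mathbb E[w_\ell]\,\mu(\phi)+O(2^\ell\delta^2).
$$

Let $\nu_j$ be the mean of $\phi$ at the ring of a $\rho_j$-clock started from $\mu$. The $j$th effect of type C is

$$
\mathbb E[w_j-w_{j-1}]\,(\mu(\phi)-\nu_j)+O(2^j\delta^2).
$$

On summing, the terms containing $\mu(\phi)$ cancel. By (D.3),

$$
\Big|\sum_qF_q\phi-a(x)\nabla\phi(x)\Big|\le C\delta+C\sum_{j=0}^\ell4^{-j}|\nu_j|.
$$

For $d=2$ we have $|\nu_j|\le\rho_j=\delta$. For $d\ge3$, Lemma 4 gives $|\nu_j|\le C\rho_j^2$. With the chosen radii, the right side is $O(\delta)$ in every case.

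Since $\mathbb E|w_j|\le C2^j$, the Markov property and Lemma 4 give

$$
\sum_q\mathbb E[|w|\zeta]\le C2^\ell T+C\sum_{j=0}^\ell2^j\Gamma(\rho_j).
$$

The last sum is $O(2^\ell\ell)$ for $d=2$ and $O(\ell^{3/2}\delta^{-1/2})$ for $d=3$. For $d\ge4$, it is at most $\delta^{-(d-2)/2}\sum_j2^{-j/2}$. Thus the total is $O(H(\delta))$.

**Step 4: truncation.** There are $O(\ell)$ plans. Each has $\|w\|_{L^{13}}\le Ct^{-1/2}$ and $t^{-1/2}\le4/\delta$. Hence

$$
\mathbb E[|w|;|w|>M]\le Ct^{-1/2}\delta^3\le C\delta^2.
$$

Projecting the weights therefore changes the total effect by $O(\delta)$.

For small $\delta$, the cutoff $H(\delta)/\delta$ exceeds every $t'$. By Markov's inequality, truncating the times changes the total effect by at most

$$
\frac{C\delta}{H(\delta)}\sum_q\mathbb E[|w|\zeta]\le C\delta.
$$

Neither operation increases $\mathbb E[|w|\zeta]$. Finally, $\sum_qMt=\delta^{-1/4}\sum_q\sqrt t$. This is $O(\delta^{3/4})$ for $d=1$ and $O(\delta^{-1/4})$ for $d\ge2$, so it is $O(H(\delta))$. ∎

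## Appendix E. Proof of Theorem 6

The list of plans is finite and does not depend on $\epsilon$. For small $\epsilon$, the $2d$ balls in Algorithm 1 are disjoint. On them,

$$
\varphi_{\hat a}(z)\ge c\,e^{-K(R+1)^2/2}\ge\epsilon^{1/3}.
$$

The probabilities (3.1) therefore sum to $o(1)$, and the algorithm is well defined.

**Step 1: selection probabilities.** Let $E_{i,\pm,q}$ be the event that the algorithm records $(i,\pm)$ and selects $q$.

Condition on a value of $z$ in one of the balls. For $m\le n$, we have $\|s_m-x\|_{L^p}\le C_p\epsilon^{3/8}$. For $m\geq1$, the matrix $\Delta s_m\Delta s_m^\top/\epsilon$ equals $a(s_m)+O(\epsilon)$ plus a martingale difference with bounded moments. The Burkholder inequality and the nonexpansiveness of the projection give

$$
\|\hat a-a(x)\|_{L^{16}}\le C(n^{-1/2}+\epsilon^{3/8})\le C\epsilon^{1/8}.
$$

Thus $|\hat a-a(x)|\le\epsilon^{1/16}$ outside an event of conditional probability $O(\epsilon)$.

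The density of $z$ is $\varphi_{a(x)}(z-\sqrt\epsilon\,\alpha(x))$. Its ratio to $\varphi_{\hat a}(z)$ is $1+O(R^2\epsilon^{1/16})$ outside the exceptional event, and is always $O(\epsilon^{-1/3})$. Integrating (3.1) over a ball gives, uniformly over models and $x$,

$$
\mathbb P(E_{i,\pm,q})=(1+o(1))\frac{M_q\sqrt\epsilon}{R}.\tag{E.1}
$$

Also $\mathbb P(|s_n-x|>\epsilon^{1/4})=O(\epsilon)$, by the eighth moment bound. Hence $s_n-x\to0$ in probability conditionally on each $E_{i,\pm,q}$.

**Step 2: passage to the diffusion.** To prove uniform bounds, take an arbitrary sequence $\epsilon\to0$, together with models, starting points, and periodic functions $\phi$ with $\|\phi\|_2\le1$. The algorithm is translation invariant, so the starting points may be taken in one period cell. Pass to a subsequence on which they converge, and on which $\alpha,a,\phi$ converge in $C^1$. The limits satisfy the same bounds. Limits below refer to these limiting objects.

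Euler schemes with uniformly bounded, uniformly Lipschitz, uniformly convergent coefficients and convergent initial laws converge in law to the corresponding diffusion (Stroock and Varadhan, 1979, Section 11.2). By the Markov property at time $n$, this applies to the path in step 3 of the algorithm, conditionally on $E_{i,\pm,q}$.

The truncated weights and times are bounded. They are also almost surely continuous functions of the limiting path:

- For the weights and deterministic times, this is immediate.
- For a clock, the integrated rate depends continuously on the path. Its inverse is continuous except at countably many levels, which the independent exponential variable avoids.
- For $d=1$, the nondegenerate diffusion immediately crosses each level that it hits.

Thus the conditional means of $\phi(s_\tau)$ and $\epsilon(\tau-n)$ converge to the corresponding diffusion means of $\phi(X_\vartheta)$ and $\vartheta$. Denote these limits by $m_{i,\pm,q}$ and $d_{i,\pm,q}$. The definition of $\vartheta$ gives

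$$
M_q(m_{i,+,q}-m_{i,-,q})=-e_i\cdot F_q\phi,\qquad
M_q(d_{i,+,q}+d_{i,-,q})\le2\operatorname{cost}(q).\tag{E.2}
$$

**Step 3: delay.** Outside the selection events, $\tau\le n=o(N_\epsilon)$. Since $1/(R\sqrt\epsilon)=\sqrt{2K}\,N_\epsilon$, (E.1), (E.2) and Lemma 5 give

$$
\lim\frac{\mathbb E_x\tau}{N_\epsilon}=\sqrt{2K}\sum_{i,\pm,q}M_qd_{i,\pm,q}\le CH(\delta).
$$

**Step 4: bias.** Let $\tau_0$ equal $n$ when $z$ lies in one of the balls, and $1$ otherwise. By Theorem 2, $D_{\tau_0}\phi\to a(x)\nabla\phi(x)$.

The rules $\tau$ and $\tau_0$ differ only on the selection events. On $E_{i,\pm,q}$, we have $\Delta s_0=R\sqrt\epsilon\,(\pm e_i+o(1))$. Therefore (E.1) and (E.2) give

$$
D_\tau\phi-D_{\tau_0}\phi\longrightarrow\sum_{i,\pm,q}\pm M_q\,e_i\,\big(m_{i,\pm,q}-\phi(x)\big)=-\sum_qF_q\phi .
$$

By Lemma 5, $|\lim D_\tau\phi|\le C\delta$.

The original sequence was arbitrary, so this bound and the delay bound hold uniformly in the limit superior. Finally, $\epsilon\operatorname{delay}(\tau)\to0$, and Lemma 1 yields $\limsup\operatorname{bias}(\tau)\le C\delta$. ∎
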